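# When Are GNNs Bayes-Optimal? A Dichotomy for Positive Pairwise MRFs on Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) can imitate belief propagation, but this does not tell us when they can approximate the true posterior. We answer this question for pairwise Markov random fields with one positive symmetric edge potential, on bounded-degree graphs whose nodes carry arbitrary priors. Features are drawn from the model, and the error is averaged over nodes and features. Suppose the potential is attractive for some ordering of the labels, or meets an explicit weak-coupling condition. Then, for every informative feature distribution, GNNs whose order and receptive field do not depend on the graph size are Bayes-optimal to any prescribed accuracy. For every other potential there are $n$-node instances on which, with a small constant fraction of labels revealed, every deterministic GNN of order at most $cn$ has constant error, at any depth and width. For attractive potentials we also show that a bounded number of message passing rounds with random features samples the joint posterior to small Wasserstein error per node, on all graphs of bounded average degree.

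## 1 Introduction

Graph neural networks (GNNs) are usually compared through the Weisfeiler-Lehman (WL) hierarchy. Xu & Zou (2024) proposed to compare them instead by the inference problems they solve in Markov random fields (MRFs). They showed that message passing neural networks (MPNNs) can match the Bethe approximation, while exact inference requires separating all non-isomorphic rooted connected graphs. Neither result says how close a GNN can get to the true posterior. The Bethe approximation can be inaccurate, and node classification does not need exact answers.

In this study we determine when GNNs can approximate the true posterior, for every positive symmetric edge potential $\Psi$ and every degree bound $\Delta\ge3$. Nodes carry arbitrary priors as attributes. Labels are drawn from the MRF, and each node emits a feature that depends on its label. The error is averaged over nodes and features. Under this criterion there are only two cases (Theorem 1).

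- **Bounded order suffices** if $\Psi$ is attractive for some ordering of the labels, or if its coupling strength $\beta$ satisfies $(\Delta-1)\tanh\beta\le1$. This holds whenever the feature distributions of the labels are linearly independent.
- **Linear order is necessary** for deterministic GNNs in all other cases, even when a small constant fraction of the true labels is revealed.

The attractive case needs neither a tree-like graph nor a high temperature. We show that observations drawn from an attractive model give its posterior a transportation inequality, on average over the observations. A local sampler with nearly optimal free energy therefore has nearly the right joint distribution.

The criterion also bears on the debated role of homophily (Ma et al., 2022). With two classes, or with ordered classes and a convex penalty, homophily of any strength keeps inference local. With three or more unordered classes and node-dependent priors, homophily fails at the same coupling strength as heterophily.

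## 2 Background

We write $[q]=\{1,\dots,q\}$. Graphs are finite and simple, with $n$ nodes and average degree $\bar\Delta$. The ball $B_r(v)$ is the subgraph induced by the nodes within distance $r$ of $v$, rooted at $v$ and carrying its attributes. TV and KL denote total variation distance and Kullback-Leibler divergence. The Wasserstein distance between distributions on $[q]^V$ is
$$W(\nu,\mu)=\min\ \mathbb E\sum_v|z_v-z'_v|,$$
where the minimum is over couplings of $z\sim\nu$ and $z'\sim\mu$.

**GNNs and their order.** We identify a class of GNNs with the functions of its WL colors. A *GNN of order $k$* is any deterministic rule whose output at $v$ depends only on the stable $k$-WL color of $(v,\dots,v)$ and the multiset of all stable colors. Depth and width are unrestricted. We use the following standard fact (Cai et al., 1992; Hella, 1996): two nodes have the same $k$-WL and $k$-FWL colors if Duplicator wins the bijective $(k+1)$-pebble game that starts with these nodes pebbled.

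**Local rules.** An *$r$-local predictor* outputs at $v$ a distribution on labels that depends only on the isomorphism type of $B_r(v)$. An *$r$-local sampler* first attaches i.i.d. noise to the nodes, and then outputs a label that depends only on the noisy ball. Such rules are GNNs in three standard ways.

- At maximum degree $\Delta$, a local predictor has order at most $\Delta^{r+1}+1$, since this many variables describe the ball.
- On graphs of girth above $2r+1$, a local predictor is an $r$-layer MPNN.
- On any graph, a local sampler is an $(r+1)$-layer MPNN with random features, since continuous noise provides identifiers.

Earlier work is discussed in Appendix A.

## 3 The Inference Problem

### 3.1 The Probabilistic Formulation

Fix $q\ge2$ and a symmetric $q\times q$ matrix $\Psi$ with positive entries. An *instance* is a graph together with priors $\psi_v:[q]\to[0,\infty)$, none identically zero. A *channel* $Q(x\mid s)$ generates a feature $x$ in a finite alphabet from a label $s$. Labels $Z$ and features $X$ have the law
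$$p(Z,X)\propto\prod_{v}\psi_v(z_v)\,Q(x_v\mid z_v)\prod_{uv\in E}\Psi(z_u,z_v).$$
We write $\mu^X$ for the posterior of $Z$, and $\mu^X_v$ for its marginal at $v$. The posterior is the MRF of the instance with priors $\psi_v(\cdot)Q(x_v\mid\cdot)$.

The channel is *informative* if $Q(\cdot\mid1),\dots,Q(\cdot\mid q)$ are linearly independent. For $q=2$ this only says that they differ. Semi-supervised classification is the informative channel that *reveals labels at rate $\rho>0$*: it outputs the label with probability $\rho$ and a blank otherwise.

### 3.2 Metrics

A GNN receives the graph with attributes $(\psi_v,x_v)$ and may depend on $\Psi$ and $Q$. If it outputs $\hat\mu_v$, its *error* on the instance is
$$\mathbb E_X\ \frac1n\sum_v\mathrm{TV}(\hat\mu_v,\mu_v^X).$$
Error $\varepsilon$ implies an expected classification accuracy within $2\varepsilon$ of the Bayes classifier's.

Let $J=\log\Psi$, taken entrywise. We identify an ordered pair $\mathbf d=(s,t)$ of distinct labels with the vector $e_t-e_s$, and put
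$$\langle\mathbf d,\mathbf d'\rangle=\tfrac14\,\mathbf d^\top J\,\mathbf d',\qquad \beta=\max_{\mathbf d,\mathbf d'}\langle\mathbf d,\mathbf d'\rangle .$$
Thus $\beta$ is the strongest Ising coupling obtained by restricting each end of an edge to two labels. We call $\Psi$ *attractive* if the labels can be ordered so that $\langle\mathbf d,\mathbf d'\rangle\ge0$ for all increasing pairs $\mathbf d,\mathbf d'$.

## 4 Analysing When GNNs Are Bayes-Optimal

Our main result is the following dichotomy.

**Theorem 1.** *Let $\Psi$ be positive and symmetric, and let $\Delta\ge3$.*

*(a) Suppose that $\Psi$ is attractive or that $(\Delta-1)\tanh\beta\le1$. For every informative channel and every $\varepsilon>0$, there are $r$ and an $r$-local predictor with error at most $\varepsilon$ on all instances of maximum degree at most $\Delta$. In particular, bounded order suffices.*

*(b) Otherwise, there are constants $c,\rho_0>0$ and arbitrarily large instances of maximum degree at most $\Delta$ with the following property. When labels are revealed at any rate $\rho\le\rho_0$, every GNN of order at most $cn$ has error at least $c$.*

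Part (a) follows from Theorem 2 and Proposition 5 below. Part (b) is proved in Appendix D.

### 4.1 On Attractive Potentials

Number the labels in an attractive order. For an informative channel, linear independence gives a function $T$ with $\mathbb E[T(x)\mid s]=s$ for every label $s$. Fix $B$ such that
$$|T(x)-s|\le B\quad\text{and}\quad\operatorname{Var}(T(x)\mid s)\le qB\qquad\text{for all }x,s.$$
When labels are revealed at rate $\rho$, we can take $T(s)=s/\rho$, $T(\text{blank})=0$ and $B=q/\rho$.

**Theorem 2.** *Let $\Psi$ be attractive and the channel informative. For every $r\ge1$ there is an $r$-local sampler whose output law $\nu^X$ satisfies, on every instance,*
$$\frac1n\,\mathbb E_X\,W(\nu^X,\mu^X)\ \le\ 32q\sqrt{\frac{B\beta(1+\bar\Delta)}{r}} .$$

*Remark.* The marginals of $\nu^X$ form an $r$-local predictor, and $\sum_v\mathrm{TV}(\nu^X_v,\mu^X_v)\le W(\nu^X,\mu^X)$. This gives the attractive case of Theorem 1(a). With revealed labels, depth $O(1+q^3\beta(1+\bar\Delta)/(\rho\varepsilon^2))$ suffices. Link-level posteriors are covered too: over any list of node pairs that uses each node at most $d$ times, the TV errors of the pair marginals sum to at most $d\,W(\nu^X,\mu^X)$.

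The proof has two parts. The first is where we use that the features come from the model.

**Lemma 3.** *Let $\Psi$ be attractive and the channel informative. Let $\nu^X$ be any distribution depending on $X$. If $\mathbb E_X\mathrm{KL}(\nu^X\|\mu^X)\le gn$, then $\mathbb E_XW(\nu^X,\mu^X)\le4n\sqrt{qBg}$.*

**Lemma 4.** *Let $\Psi$ be attractive with $\beta>0$, and let $r\ge1$. There are $r$-local samplers $\zeta^u$, $0<u<1$, which share their noise and are coordinatewise nonincreasing in $u$, with the following property. On every instance, with MRF $\mu$, their laws $\nu_u$ satisfy*
$$\int_0^1\mathrm{KL}(\nu_u\|\mu)\,du\le\frac{4q\beta(1+\bar\Delta)\,n}{r}.$$

*Remark.* Small KL divergence per node does not by itself control marginals, because a sampler may sit in the wrong one of two phases. Lemma 3 excludes this for the posterior.

### 4.2 On Weak Coupling

**Proposition 5.** *Let $(\Delta-1)\tanh\beta\le1$. As $r\to\infty$, the marginal of $v$ in the MRF restricted to $B_r(v)$ approaches its true marginal in TV, uniformly over all nodes of all instances of maximum degree at most $\Delta$.*

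*Remark.* Applied to posteriors, this gives the remaining case of Theorem 1(a). The argument is a standard correlation decay proof, included to cover the boundary case.

### 4.3 On All Other Potentials

Strong coupling lets a bounded group of nodes store one bit. A potential that is not attractive can also negate such a bit. We use these two operations to encode a system of parity checks whose solution polarizes the posterior. WL tests of small linear order cannot find this solution, even with the revealed labels.

*Remark.* The hard instances use a fixed finite set of priors, each supported on two labels. Theorem 1(b) also rules out local predictors with random features up to radius $\log_\Delta(cn)-2$, because averaging their output over the noise does not increase the error. It does not apply to networks that have both random features and unbounded depth.

## 5 Examples

For the potential $J(s,t)=b\,\mathbf 1_{s=t}$ we have $\beta=|b|/2$, so weak coupling means $e^{|b|}\le\Delta/(\Delta-2)$. If $s<t<t'$, then $\langle(s,t),(s,t)\rangle=b/2$ and $\langle(s,t),(t,t')\rangle=-b/4$. This potential is therefore not attractive when $q\ge3$ and $b\ne0$. Theorem 1 gives the following table.

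| Model | Bounded order | Linear order |
|---|---|---|
| Two classes, homophily ($b>0$) | always | never |
| Ordered classes, $J(s,t)=-\varphi(s-t)$ with $\varphi$ even and convex | always | never |
| Three or more classes, homophily ($b>0$) | $e^{b}\le\frac{\Delta}{\Delta-2}$ | otherwise |
| Two or more classes, heterophily ($b<0$) | $e^{-b}\le\frac{\Delta}{\Delta-2}$ | otherwise |

## 6 Conclusion

For positive symmetric pairwise potentials on bounded-degree graphs with arbitrary node priors, either local GNNs approximate the posterior for every informative channel, or some channel forces linear order. The edge potential and the degree bound determine which case holds. These results concern expressive power and average error, and do not address training. The hard case at large label rates, and higher-order potentials, remain open.

# Appendix

## A Extended Related Works

**Optimality of local inference.** Yoon et al. (2018) trained GNNs to compute marginals, and Xu & Zou (2024) gave the framework used here. Baranwal et al. (2023) identify the best local classifier in sparse contextual block models. Local rules are known to match the global optimum in symmetric two-community block models with side information (Mossel & Xu, 2016; Yu & Polyanskiy, 2024), and on amenable graphs with side information (El Alaoui & Montanari, 2021). Those results restrict the graph. Theorem 2 restricts the potential instead. Locality of the Ising free energy is known for tree-like ferromagnets with nonnegative fields (Dembo & Montanari, 2010) and under a spectral condition (Montanari & Ren, 2026).

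**Attractive models.** Ordered log-supermodularity also governs the classification of approximate counting by Goldberg & Jerrum (2015), which has no degree bound and no observations. Liu & Yin (2026) give subexponential counting algorithms for log-supermodular models. Montanari (2008) showed that revealing labels weakens pair correlations. Lemma 3 combines this theme with the comparison idea of Newman (1980) and the duality of Bobkov & Götze (1999). Lemma 4 combines the sequential Gumbel formula of Hazan & Jaakkola (2012), the extension of Lovász (1983) and the extragradient analysis of Nemirovski (2004). Shpakova & Bach (2016) use non-sequential perturbations for log-supermodular models.

**Weak coupling.** The proof of Proposition 5 uses a recursion of the kind in Gamarnik & Katz (2007) and the contraction of Birkhoff (1957). The same coupling strength appears in the convergence criterion of Mooij & Kappen (2007). See Li & Yang (2026) for recent results on spatial mixing.

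**Lower bounds.** We build on the parity gadgets of Cai et al. (1992), the rigid structures of Gurevich & Shelah (1996), the gap constructions of Atserias & Dawar (2019) and the phase gadgets introduced by Sly (2010). The orientation step of Lemma 6 is related to an argument of Kolmogorov et al. (2015).

## B Proof w.r.t. Attractive Potentials

### B.1 Proof of Lemma 3

Fix $X$ and write $\mu=\mu^X$. This measure is log-supermodular on a product of chains. By the FKG inequality (Fortuin et al., 1971), increasing functions are positively correlated under $\mu$. Put
$$M(z)=\sum_vz_v,\qquad\Lambda_h(\lambda)=\log\mathbb E_\mu e^{\lambda(h-\mathbb E_\mu h)}.$$

Let $f$ be 1-Lipschitz for the $\ell_1$ distance. Both functions $f_\pm=(M\pm f)/2$ are increasing. For every real $\lambda$, FKG therefore gives
$$\Lambda_{f_+}(\lambda)+\Lambda_{f_-}(\lambda)\le\Lambda_M(\lambda).$$
Both terms on the left are nonnegative by Jensen's inequality, so each is at most $\Lambda_M(\lambda)$. Since $f=f_+-f_-$, Cauchy-Schwarz gives
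$$\Lambda_f(\lambda)\le\tfrac12\Lambda_M(2\lambda)+\tfrac12\Lambda_M(-2\lambda)=:\Gamma^X(\lambda).$$
The entropy inequality states that $\lambda(\mathbb E_\nu f-\mathbb E_\mu f)\le\mathrm{KL}(\nu\|\mu)+\Lambda_f(\lambda)$. Maximizing over $f$ and using Kantorovich duality, we get, for $\lambda>0$,
$$\lambda W(\nu^X,\mu^X)\le\mathrm{KL}(\nu^X\|\mu^X)+\Gamma^X(\lambda).\tag{1}$$

The centering constant cancels between the two terms of $\Gamma^X$. We may thus center $M$ at $\hat M=\sum_vT(x_v)$. Jensen's inequality gives
$$\mathbb E_X\Gamma^X(\lambda)\le\tfrac12\sum_\pm\log\mathbb E_{Z,X}\,e^{\pm2\lambda(M(Z)-\hat M)}.$$
Given $Z$, the variables $z_v-T(x_v)$ are independent and centered. They are bounded by $B$ and have variance at most $qB$. As $e^t\le1+t+t^2$ for $|t|\le1$, the right side is at most $4\lambda^2qBn$ whenever $2\lambda B\le1$.

If $0<g\le q/B$, take $\lambda=\sqrt{g/(4qB)}$ in (1) and average over $X$ to obtain the claim. If $g>q/B$, the claim follows from $W\le qn$. The case $g=0$ is immediate. ∎

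### B.2 Proof of Lemma 4

The noise at $v$ consists of a uniform time in $[0,1]$ and $q$ independent standard Gumbel variables $\gamma_v(s)$, shifted to have mean zero. Recall that $\mathbb E\max_s(\gamma_v(s)+a_s)=\log\sum_se^{a_s}$, and that the maximizer has law proportional to $e^{a_s}$.

Order the nodes by their times. By convexity of KL, it suffices to prove the bound for each fixed order. Let $\mathcal F_v$ be generated by the Gumbel variables at $v$ and at earlier nodes. A random family indexed by the nodes is *adapted* if its entry at $v$ is $\mathcal F_v$-measurable.

**A variational formula.** For $a,b\in[q-1]$ put
$$c_{ab}=J(a+1,b+1)-J(a+1,b)-J(a,b+1)+J(a,b)\ge0.$$
By telescoping, $\sum_{a,b}c_{ab}\le4\beta$. Let $S_v$ be the support of $\psi_v$, and orient each edge from its earlier to its later end. On $\prod_vS_v$ we have $\mu=e^{f}/\mathcal Z$, where
$$f(z)=\sum_vh_v(z_v)+\sum_{vw\in E}\sum_{a,b}c_{ab}\mathbf 1_{z_v>a}\mathbf 1_{z_w>b},\qquad h_v(s)=\log\psi_v(s)+\deg(v)J(s,1).$$
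For an adapted labeling $\zeta$ with $\zeta_v\in S_v$, put $\Phi(\zeta)=\mathbb E[f(\zeta)+\sum_v\gamma_v(\zeta_v)]$. We claim that
$$\Phi(\zeta)\le\log\mathcal Z-\mathrm{KL}(\operatorname{law}\zeta\,\|\,\mu).\tag{2}$$

Condition on the noise before $v$, and let $\pi$ be the conditional law of $\zeta_v$. Then
$$\mathbb E[\gamma_v(\zeta_v)+\log\pi(\zeta_v)]\le\mathbb E\max_s[\gamma_v(s)+\log\pi(s)]=0.$$
The earlier labels are functions of the earlier noise, so $\mathbb E\gamma_v(\zeta_v)\le H(\zeta_v\mid\zeta_{<v})$, where $H$ is Shannon entropy. Summing over $v$ proves (2).

The labeling $\zeta_v=\arg\max_s[\gamma_v(s)+\log\mu(s\mid\zeta_{<v})]$ has law $\mu$ and makes each step an equality. It therefore attains $\Phi=\log\mathcal Z$.

**A concave relaxation.** Encode the label $s$ by $(\mathbf 1_{s>a})_{a\in[q-1]}$, and let $O_v$ be the convex hull of the codes of $S_v$. A point of $O_v$ lists the tail probabilities of a distribution on $S_v$. Let $\ell_v$ be the affine function on $\mathbb R^{q-1}$ whose value at the code of $s$ is $h_v(s)+\gamma_v(s)$ for $s\in S_v$, and $0$ for $s\notin S_v$.

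In this proof only, $x$ denotes an adapted family with $x_v\in O_v$, and $\mathcal X$ is the set of such families. Extend $\Phi$ to $\mathcal X$ by
$$\Phi(x)=\mathbb E\Big[\sum_v\ell_v(x_v)+\sum_{vw\in E}\sum_{a,b}c_{ab}\min(x_{v,a},x_{w,b})\Big].$$
The rounding $\zeta^u_v=1+\#\{a:x_{v,a}>u\}$ is adapted, lies in $S_v$ and is nonincreasing in $u$. Integrating over $u$ gives $\Phi(x)=\int_0^1\Phi(\zeta^u)\,du$. By (2), $\max_{\mathcal X}\Phi=\log\mathcal Z$ and
$$\int_0^1\mathrm{KL}(\operatorname{law}\zeta^u\|\mu)\,du\le\max_{\mathcal X}\Phi-\Phi(x).\tag{3}$$

**Solving the relaxation.** We have $\Phi(x)=\min_{y\in\mathcal Y}L(x,y)$, where $L$ is obtained by replacing each minimum with
$$y_{vw,ab}\,x_{v,a}+(1-y_{vw,ab})\,x_{w,b},$$
and $\mathcal Y$ consists of all $[0,1]$-valued random families. We keep only the indices with $c_{ab}>0$. Use the Hilbert norms
$$\|x\|^2=4\beta\,\mathbb E\sum_v(1+\deg v)|x_v|^2,\qquad\|y\|^2=\mathbb E\sum_{vw,a,b}c_{ab}\,y_{vw,ab}^2.$$
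The squared diameter of $\mathcal X\times\mathcal Y$ is at most $4q\beta(1+\bar\Delta)n$. By Cauchy-Schwarz, the bilinear part of $L$ is bounded by $\sqrt2\|x\|\|y\|$. Hence $A=(-\nabla_xL,\nabla_yL)$ is 2-Lipschitz.

Let $P$ be the projection onto $\mathcal X\times\mathcal Y$. Start at $\omega_0$, in which $y=0$ and $x_v$ encodes $\min S_v$, and iterate
$$\omega'_j=P(\omega_j-\tfrac12A\omega_j),\qquad\omega_{j+1}=P(\omega_j-\tfrac12A\omega'_j).$$
For any $\omega\in\mathcal X\times\mathcal Y$, the two projection inequalities and the Lipschitz bound give
$$\begin{aligned}\tfrac12(A\omega_j',\omega_j'-\omega)&\le(\omega_j-\omega_{j+1},\omega_{j+1}-\omega)+(\omega_j-\omega_j',\omega_j'-\omega_{j+1})+\|\omega_j'-\omega_j\|\,\|\omega_j'-\omega_{j+1}\|\\&\le\tfrac12\|\omega_j-\omega\|^2-\tfrac12\|\omega_{j+1}-\omega\|^2,\end{aligned}$$
where $(\cdot,\cdot)$ is the inner product. If $\omega$ has components $x,y$, then $(A\omega'_j,\omega'_j-\omega)=L(x,y_j')-L(x_j',y)$. Sum over $0\le j<r$ and use that $L$ is affine in each argument. The average $\bar x$ of the $x_j'$ then satisfies
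$$\max_{\mathcal X}\Phi-\Phi(\bar x)\le4q\beta(1+\bar\Delta)n/r.$$
By (3), the roundings of $\bar x$ satisfy the required bound.

**Locality.** The gradient at a node uses only its own data, its degree and the $y$-variables on its edges. The gradient at an edge uses only the $x$-variables at its ends.

The projection clips each $y$-variable to $[0,1]$. At a node $v$ it takes the conditional expectation given $\mathcal F_v$ and then projects onto $O_v$. The Gumbel variables are independent. So for a function of $B_j(v)$, this conditional expectation just integrates out the variables in $B_j(v)$ that are later than $v$. The result is again a function of $B_j(v)$.

Suppose that in $\omega_j$ each node variable depends only on the $j$-ball around its node, and each edge variable only on the $j$-balls around its ends. In $\omega'_j$ the node variables then have radius $j+1$, and the edge variables still have radius $j$. Hence everything in $\omega_{j+1}$ has radius $j+1$. By induction, $\bar x_v$ is an isomorphism-invariant function of the noisy ball $B_r(v)$. ∎

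### B.3 Proof of Theorem 2

If $\beta=0$, the posterior is a product measure and has an exact 1-local sampler. Otherwise apply Lemma 4 to the posterior, and put $W_u=\mathbb E_XW(\nu_u^X,\mu^X)$. Lemma 3 and concavity of the square root give
$$\int_0^1W_u\,du\le8qn\sqrt{B\beta(1+\bar\Delta)/r}.$$
Our sampler is $\zeta^{1/2}$. For $0<u<1/2$ we have $\zeta^u\ge\zeta^{1/2}\ge\zeta^{u+1/2}$, so
$$\mathbb E\|\zeta^u-\zeta^{1/2}\|_1\le\mathbb E\,[M(\zeta^u)-M(\zeta^{u+1/2})]\le W_u+W_{u+1/2}.$$
Thus $W_{1/2}\le2(W_u+W_{u+1/2})$. Averaging over $u\in(0,1/2)$ gives $W_{1/2}\le4\int_0^1W_u\,du$. ∎

## C Proof w.r.t. Weak Coupling

*Proof of Proposition 5.* For probability vectors with a common support, let
$$\delta(\mu,\nu)=\max_{s,t}\log\frac{\mu(s)\nu(t)}{\mu(t)\nu(s)},$$
with $s,t$ ranging over the support. Put $\phi(\delta)=4\operatorname{artanh}(\tanh\beta\,\tanh(\delta/4))$. We first show that, for all labels $s,t$,
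$$R:=\frac{(\Psi\mu)(s)\,(\Psi\nu)(t)}{(\Psi\mu)(t)\,(\Psi\nu)(s)}\le e^{\phi(\delta(\mu,\nu))}.\tag{4}$$

Write $R=\mathbb E_\pi[fg]/(\mathbb E_\pi f\,\mathbb E_\pi g)$, where $\pi\propto\Psi(t,\cdot)\nu$, $f=\Psi(s,\cdot)/\Psi(t,\cdot)$ and $g=\mu/\nu$. Among distributions $\pi$ with a given value of $\mathbb E_\pi f$, this expression is linear-fractional. It is therefore maximized by some $\pi$ supported on at most two points. One point gives the value $1$.

For two points, let $F$, $G$ and $w$ be the ratios of the two values of $f$, $g$ and $\pi$. The expression equals
$$\frac{m+1+FG}{m+F+G},\qquad m=w^{-1}+wFG\ge2\sqrt{FG}.$$
It is at most $1$ if $(F-1)(G-1)\le0$. Otherwise it is at most
$$\Big(\frac{1+\sqrt{FG}}{\sqrt F+\sqrt G}\Big)^2=\exp\Big(4\operatorname{artanh}\big(\tanh\tfrac{\log F}4\tanh\tfrac{\log G}4\big)\Big).$$
Since $|\log F|\le4\beta$ and $|\log G|\le\delta(\mu,\nu)$, this proves (4).

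Now let $v$ have neighbors $v_1,\dots,v_d$, and let $s,t$ lie in the support of $\psi_v$. Telescoping over the edges at $v$ gives
$$\frac{\mu_v(s)}{\mu_v(t)}=\frac{\psi_v(s)}{\psi_v(t)}\prod_{i=1}^d\frac{(\Psi\mu^i)(s)}{(\Psi\mu^i)(t)}.\tag{5}$$
Here $\mu^i$ is the marginal of $v_i$ after deleting $v$ and multiplying the prior of $v_j$ by $\Psi(s,\cdot)$ for $j<i$ and by $\Psi(t,\cdot)$ for $j>i$.

Let $\delta_r$ be the supremum of $\delta$ between the root marginals of two instances that have isomorphic $r$-balls, maximum degree at most $\Delta$ and root degrees at most $\Delta-1$. As $\Psi$ is positive, $\delta_0<\infty$. By (4) and (5), $\delta_r\le(\Delta-1)\phi(\delta_{r-1})$.

Our hypothesis and the strict convexity of $\operatorname{artanh}$ give $(\Delta-1)\phi(\delta)<\delta$ for every $\delta>0$. Hence $\delta_r\to0$. For a root of degree $\Delta$ the bound is $\Delta\phi(\delta_{r-1})$, which also tends to zero. Finally, compare an instance with its own ball and use $\mathrm{TV}\le e^\delta-1$. ∎

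## D Proof w.r.t. the Lower Bound

Throughout, $\Psi$ is not attractive and $(\Delta-1)\tanh\beta>1$. All constants depend only on $\Psi$ and $\Delta$.

### D.1 Wires

A node has *type* $(s,t)$ if its prior is supported on $\{s,t\}$. Its spin $\sigma$ is $-1$ at $s$ and $+1$ at $t$. On an edge with types $\mathbf d,\mathbf d'$, the function $J$ equals $\langle\mathbf d,\mathbf d'\rangle\sigma\sigma'$ plus terms depending on one spin only, which the priors can cancel. So every typed graph, with any external fields, gives an instance that is exactly the corresponding Ising model. The prior of a node depends only on its type, its field and the types of its neighbors.

Call $\mathbf d$ *null* if $\langle\mathbf d,\mathbf d'\rangle=0$ for all $\mathbf d'$.

**Lemma 6.** *For every non-null $\mathbf d$ there is a sequence $\mathbf d=\mathbf d_0,\dots,\mathbf d_\ell=\mathbf d$ with $\ell\ge2$ and $\prod_i\langle\mathbf d_{i-1},\mathbf d_i\rangle<0$.*

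*Proof.* Join two non-null pairs when their product is nonzero, allowing loops. We first show that this graph is connected. Each pair is in the same component as its reverse, since they have a common neighbor.

Work in the span of all pairs modulo the radical of the form. The spans of the components are mutually orthogonal and generate this nondegenerate space, so their sum is direct. Suppose non-null pairs $(s,t)$ and $(s,t')$ lay in different components. Their difference $(t,t')$ would then be nonzero and lie in no single summand, which is impossible. So non-null pairs that share a label lie in the same component. As edges on $[q]$, the non-null pairs form a complete multipartite graph, which is connected. Hence there is only one component.

Suppose every closed walk at $\mathbf d$ has positive product. Give each non-null pair the sign of the product along any walk to it from $\mathbf d$. This is well defined, and reversing a pair reverses its sign. The positive pairs thus orient the non-null edges on $[q]$, and any two positive pairs have nonnegative product.

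The arcs of a directed cycle sum to zero. Each of them would then be orthogonal to all positive pairs, hence null. So the orientation is acyclic, and any linear extension makes $\Psi$ attractive, a contradiction. To ensure $\ell\ge2$, prepend a step to a neighbor and back. ∎

Fix $\mathbf d,\mathbf d'$ with $\langle\mathbf d,\mathbf d'\rangle=-\beta$. A *wire* is a path of length at least two between nodes of type $\mathbf d$, whose interior nodes are new and have no field. Summing out the interior leaves a factor proportional to $1+\tau\sigma\sigma'$. The *strength* $\tau$ is the product of the hyperbolic tangents of the couplings along the path. Alternating $\mathbf d$ and $\mathbf d'$ gives the strengths $(\tanh\beta)^{2j}$ for all $j\ge1$. Lemma 6 gives a strength $-\kappa$ with $0<\kappa<1$.

### D.2 Amplifiers and Parity Networks

We use the following published result.

**Lemma 7** (Cai et al., 2016, Definitions 6 and 7 and Lemma 9 of the arXiv version). *Let $\Delta\ge3$ and $(\Delta-1)\tanh\beta>1$. There is $\theta\in(0,1)$ such that the following holds for all $m$ and $\eta>0$. Some bipartite graph of maximum degree at most $\Delta$ has $m$ terminals on one side, each of degree at most $\Delta-1$, whose spins in the zero-field Ising model with coupling $-\beta$ have the law*
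$$R(\sigma)\cdot\tfrac12\big(\pi^+(\sigma)+\pi^-(\sigma)\big),\qquad|R(\sigma)-1|\le\eta.$$
*Here $\pi^\pm$ are the product measures with all means $\pm\theta$.*

This is their result for edge weights $e^{-2\beta}$ and activity $1$, with the terminals on the other side summed out. Their two means do not depend on $\eta$, so they are opposite by spin-flip symmetry. We call the graph an *amplifier*. Its terminal side gets type $\mathbf d$ and its other side type $\mathbf d'$.

We next build a *parity network* attached to ten external nodes $(i,a)$, with $i\in[5]$ and $a\in\mathbb F_2$. Let $A\subset\mathbb F_2^5$ be the subgroup of even-weight vectors. For each $i$ choose subgroups
$$A\supset A_i^1\supset A_i^2\supset A_i^3\supset A_i^4=\{0\},\qquad A_i^1=\{\alpha\in A:\alpha_i=0\},$$
each of index two in the previous one. The network has the following parts.

- For each $i$, the cosets of $A_i^1,\dots,A_i^4$ form two binary trees under inclusion. The root $\{\alpha:\alpha_i=a\}$ is joined to the external node $(i,a)$.
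- For each $\alpha\in A$ there is a path of five nodes. Its first node has the field factor $1+u\sigma$.
- The $i$-th node of the path for $\alpha$ is joined to the leaf $\{\alpha\}$ of the $i$-th pair of trees.

All these nodes have type $\mathbf d$. The connections in the last item are wires of strength $\tau'$, and all others are wires of strength $\tau$. Internal degrees are at most three, and each external node receives one wire. Translation by $\alpha\in A$ is an automorphism that exchanges $(i,0)$ and $(i,1)$ exactly when $\alpha_i=1$.

For $y\in\{\pm1\}^{10}$, let $F(y)>0$ be the expected partition function of the network when the external spins are independent with means $\theta y_{i,a}$. For a binary vector $\xi$ put $y(\xi)_{i,a}=(-1)^{a+\xi_i}$. By the automorphisms, $F(y(\xi))$ takes one value $F_0$ for even $\xi$ and one value $F_1$ for odd $\xi$.

**Lemma 8.** *There are wire strengths $\tau,\tau'$ and $u\in(-1,1)$ with $F_0\ne F_1$.*

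*Proof.* Normalize the wire factors to $1+\tau\sigma\sigma'$ and $1+\tau'\sigma\sigma'$. Then $F_0-F_1$ is a polynomial in $(\tau,\tau',u)$. Each variable has infinitely many admissible values, so it suffices to show that this polynomial is nonzero.

Evaluate it at $\tau=1$ and $\tau'=\tanh h$. Each tree now copies its external spin, and each path acts as a single spin. Up to a positive factor independent of the external spins, the partition function is
$$\exp\sum_{\alpha\in A}K\Big(h\sum_i\sigma_{i,\alpha_i}\Big),\qquad K(t)=\log(\cosh t+u\sinh t).$$
Exchanging $\sigma_{1,0}$ and $\sigma_{1,1}$ replaces $A$ by the odd coset and turns $F_0$ into $F_1$. Both exponents are $O(h)$. Their difference is the mixed fifth difference
$$\sum_{\alpha\in\mathbb F_2^5}(-1)^{|\alpha|}K\Big(h\sum_i\sigma_{i,\alpha_i}\Big)=K^{(5)}(0)\,h^5\prod_i(\sigma_{i,0}-\sigma_{i,1})+O(h^6).$$
So $F_0-F_1$ is a positive multiple of $K^{(5)}(0)(2\theta h)^5+O(h^6)$. Up to a constant, $K(t)=\log\cosh(t+\operatorname{artanh}u)$. Since $\log\cosh$ is not a polynomial, $K^{(5)}(0)\neq0$ for some $u$. ∎

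After exchanging the names of $(1,0)$ and $(1,1)$ if needed, we have $F_0>F_1$.

### D.3 A System of Parity Checks

**Lemma 9.** *There are constants $c_0>0$ and $D$ such that, for all large $N$, some family of at most $32N$ five-element subsets of $[N]$, called checks, has the following properties.*

1. *Each variable lies in at most $D$ checks.*
2. *Each $\xi\in\mathbb F_2^N$ with at least $N/10$ ones has odd sum on at least $N$ checks.*
3. *For each set $\mathcal T$ of at most $c_0N$ checks, at least $2|\mathcal T|$ variables lie in exactly one check of $\mathcal T$.*

*Proof.* Choose $32N$ checks independently and uniformly. If $\xi$ has a fraction $w\ge1/10$ of ones, a check is odd with probability $\frac12(1-(1-2w)^5)-O(1/N)\ge1/4$. By Hoeffding's inequality, fewer than $4N$ checks are odd with probability at most $e^{-N}$. The union bound over $\xi$ is $o(1)$.

If $s$ checks cover more than $3.5s$ variables, at least $2\cdot3.5s-5s=2s$ variables are covered exactly once. The probability that some $s$ checks cover at most $3.5s$ variables is at most
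$$\Big(\frac{32eN}s\Big)^s\Big(\frac{eN}{3.5s}\Big)^{3.5s}\Big(\frac{3.5s}N\Big)^{5s}=\big(C\sqrt{s/N}\big)^s$$
for an absolute constant $C$. For small $c_0$, the sum over $1\le s\le c_0N$ is below $1/4$.

Finally, a check meets at most $800$ others in expectation. Delete every check that meets at least $D$ others. For large $D$, Markov's inequality shows that at most $N$ checks are deleted with probability at least $3/4$. All three properties therefore hold with positive probability. ∎

For a set $\mathcal T$ of checks, let $a_{\mathcal T}\in\mathbb F_2^N$ be the sum of their indicator vectors. For $U\subseteq[N]$ with $|U|\le c_0N$, put
$$\mathcal L_U=\{a_{\mathcal T}:\ |\mathcal T|\le c_0N/2,\ \operatorname{supp}a_{\mathcal T}\subseteq U\}.$$
This is a linear space. Indeed, the symmetric difference of two such sets has at most $c_0N$ checks, hence at most $|U|/2$ by property 3.

Call an assignment on $U$ *consistent* if it is orthogonal to $\mathcal L_U$. A consistent assignment has even sum on every check inside $U$. For $U\subseteq U'$ with $|U'|\le c_0N$ we have $\mathcal L_{U'}\cap\mathbb F_2^U=\mathcal L_U$. Hence consistent assignments on $U'$ restrict to consistent assignments on $U$, and every consistent assignment on $U$ extends to one on $U'$.

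Given $I\subseteq[N]$ with $|I|\le c_0N/2$, call $i\notin I$ *free* if the assignment equal to $0$ on $I$ and $1$ at $i$ is consistent.

**Lemma 10.** *At most $2|I|$ variables are not free.*

*Proof.* Each non-free $i\notin I$ has a witness $\mathcal T_i$ of at most $c_0N/2$ checks with $i\in\operatorname{supp}a_{\mathcal T_i}\subseteq I\cup\{i\}$. Let $\mathcal T$ be the union of the witnesses of $j$ such variables. Their vectors are linearly independent, so $j\le|\mathcal T|$.

A variable covered exactly once by $\mathcal T$ lies in $I$ or is one of these $j$ variables. Whenever $|\mathcal T|\le c_0N$, property 3 thus gives $2|\mathcal T|\le|I|+j$, and so $j\le|\mathcal T|\le|I|\le c_0N/2$. Adding one more witness keeps the union within size $c_0N$. By induction, the bound $j\le|I|$ holds for all non-free variables outside $I$ together. ∎

### D.4 Proof of Theorem 1(b)

**The instance.** Put $\eta=\theta/30$. The integers $L,L'$ are chosen below, independently of the amplifier. Take an amplifier with $2L'+DL+1$ terminals, and give each variable $i$ two copies of it, indexed by $a\in\mathbb F_2$. No terminal is used twice in what follows.

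- Join the two copies by $L'$ pairs of wires of strength $-\kappa$. Each pair uses two terminal positions $j,j'$. One wire runs from $j$ in copy $0$ to $j'$ in copy $1$, and the other from $j$ in copy $1$ to $j'$ in copy $0$.
- For each check, attach $L$ parity networks. For each of its five variables, the two external nodes are terminals at the same position in the two copies.
- Leave one terminal position unused, and call its two nodes $v_{i,0}$ and $v_{i,1}$.

The resulting graph is simple and has maximum degree at most $\Delta$. Its size satisfies $N\le n\le C_1N$ for a constant $C_1$.

**The prior is polarized.** Adjoin to each amplifier a phase $y_{i,a}\in\{\pm1\}$. Given its terminal spins $\sigma$, the phase is drawn independently of everything else, with probability proportional to $\pi^{y_{i,a}}(\sigma)$. The joint law of phases and terminals is proportional to the product of the factors $R(\sigma)\pi^{y_{i,a}}(\sigma)$ and the factors of the wires and networks.

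Sum out the terminals. The law of $y$ is then proportional to
$$w(y)=\prod_{\text{checks }S}F(y_S)^L\ \prod_i(1-\kappa\theta^2y_{i,0}y_{i,1})^{2L'}$$
times a factor between $(1-\eta)^{2N}$ and $(1+\eta)^{2N}$.

Given $y$, define $\xi$ by $y_{i,0}=(-1)^{\xi_i}$. Let $o$ be the number of checks on which $\xi$ is odd, and let $b$ be the number of $i$ with $y_{i,0}=y_{i,1}$. Comparing $y$ with $y(\xi)$, and $y(\xi)$ with $y(0)$, gives
$$\frac{w(y)}{w(y(0))}\le\Big(\frac{F_1}{F_0}\Big)^{Lo}\Big(\frac{\max F}{\min F}\Big)^{DLb}\Big(\frac{1-\kappa\theta^2}{1+\kappa\theta^2}\Big)^{2L'b}.$$
Choose $L$ and then $L'$ so that the right side is at most $e^{-40(o+b)}$.

If $b\ge N/10$ or $\xi$ has at least $N/10$ ones, then $o+b\ge N/10$ by Lemma 9. There are $4^N$ phase vectors, and $(1+\eta)/(1-\eta)\le2$. This event therefore has probability at most $16^Ne^{-4N}\le e^{-N}$. Outside it, the variable $\chi_i=(y_{i,0}-y_{i,1})/2$ equals $1$ for at least $0.8N$ indices. For large $N$ it follows that
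$$\mathbb E\sum_i\chi_i\ge N/2.\tag{6}$$

**Most variables stay free.** Partition the nodes into blocks. The block of a variable consists of its two amplifiers and their negative wires, and its *scope* is that variable. The block of a check consists of the non-external nodes of its networks, and its scope is the check.

Let $I$ be the union of the scopes of all blocks that contain a revealed label. Then $\mathbb E|I|\le5\rho C_1N$. If $|I|>c_0N/2$, declare every variable non-free. By Lemma 10 and Markov's inequality, there is $\rho_0>0$ such that
$$\mathbb E\,\#\{\text{non-free variables}\}\le(2+2/c_0)\,\mathbb E|I|\le N/10\qquad\text{for }\rho\le\rho_0.\tag{7}$$

**GNNs confuse the two copies of a free variable.** Suppose $5(k+1)\le c_0N/2$, and let $i$ be free. We give Duplicator a winning strategy with $k+1$ pebbles from the position $(v_{i,0},v_{i,1})$.

A consistent assignment acts on every block whose scope it covers. It exchanges the two copies in the block of a variable set to $1$, and it translates the networks in the block of a check. These maps preserve priors, and they preserve adjacency within and between the covered blocks. If the assignment vanishes on $I$, they also preserve features: blocks with a revealed label are fixed pointwise, and all other blocks are blank.

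Duplicator maintains a consistent assignment on the union of $I$ and the scopes of the pebbled blocks. It vanishes on $I$ and maps each pebbled node to its partner. Such an assignment exists initially because $i$ is free.

When a pebble is lifted, she restricts the assignment accordingly. For each block separately, she extends it to the scope of that block and lets the extension act there. Together these maps form her bijection. After the pebble is placed, she keeps the extension for the chosen block. All domains have size at most $c_0N$, so she can continue forever. Hence every GNN of order at most $k$ gives the same output at $v_{i,0}$ and $v_{i,1}$.

**The error.** For a free variable $i$, no node of its block is revealed. Condition on the set of revealed nodes, on all phases, on all terminals other than $v_{i,a}$, and on all spins outside the amplifier of $v_{i,a}$. This information determines $X$. The spin of $v_{i,a}$ then has law proportional to $R\,\pi^{y_{i,a}}$, so its mean is within $2\eta/(1-\eta)\le3\eta$ of $\theta y_{i,a}$.

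The two outputs agree, so their TV errors sum to at least
$$\tfrac12\,\mathbb E[\sigma(v_{i,0})-\sigma(v_{i,1})\mid X]\ \ge\ \theta\,\mathbb E[\chi_i\mid X]-3\eta .$$
The set of free variables is determined by $X$. Sum over this set, take expectations, and use (6), (7) and $|\chi_i|\le1$. The expected total error is at least
$$\theta(N/2-N/10)-3\eta N=0.3\,\theta N\ge\frac{0.3\,\theta}{C_1}\,n.$$
For large $N$, the theorem follows with $c=\min(0.3\,\theta,\ c_0/20)/C_1$. ∎
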